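\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}
\def\cL{\mathcal{L}}
\def\cH{\mathcal{H}}
\def\cB{\mathcal{B}}

\title{Approximation beyond Shallow Saturation by Linearized Deep\\ ReLU$^k$ Networks with Random Expanding Layers, $k\geq2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fully connected deep ReLU$^k$ networks whose hidden weights and biases are independent Gaussians and whose output coefficients alone are fitted. The inputs lie in a bounded Lipschitz domain of $\RR^d$ (put $m=d$) or on $\SS^d$ (put $m=d+1$). Let $k\geq2$. For every integer $r\geq1$, a network of depth logarithmic in $r$, with suitably expanding widths and $N$ neurons, approximates each $f\in\cH^r$ with median $\cL^2$ error $O(N^{-r/K})$, where $K\leq km$. The output coefficients grow polynomially, with an exponent independent of $r$. If $k>m$, then $K=d$, which is the optimal order. For these networks, on a domain and with $k>d$, we also prove the converse: for every $s>0$ and every sufficiently large depth, a compactly supported function has median error $O(N^{-s/d})$ if and only if it belongs to $\cB^s_{2,\infty}$. Shallow networks with the same activation saturate, even when all their parameters are trained. The hypothesis $k\geq2$ is necessary, since random ReLU networks saturate at order at most three at every fixed depth.
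\end{abstract}

\section{Introduction}

A linearized neural network has fixed hidden parameters, so fitting it is a linear least-squares problem. Drawing these parameters at random gives the random feature models of \cite{RR,Bach}. The approximation theory of such spaces asks which rate is attained for a target of given smoothness, and which smoothness is forced by a given rate.

For shallow networks with activation $\sigma_k(t)=(\max\{0,t\})^k$, both questions have sharp answers up to a critical smoothness. Liu, Mao and Xu \cite{LMX} proved that $N$ well-distributed neurons approximate $\cH^r$ at the optimal rate
\begin{equation}\label{eq:shallow}
N^{-r/d},\qquad r\leq\frac{d+2k+1}{2}.
\end{equation}
The starting point of this paper is the inverse theorem of Liu, Mao, Siegel and Xu \cite{LMSX}. On $\SS^d$, and for $0<s<\frac{d+2k+1}{2}$, they show that the rate $N^{-s/d}$ characterizes $\cB^s_{2,\infty}$ up to parity, provided that the coefficients obey a growth bound or that the rate holds for two separated parameter sequences. Related results on domains appear in \cite{LMXdomain}.

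The upper limit in \eqref{eq:shallow} is a real barrier. For antipodally quasi-uniform parameters on the sphere, more smoothness does not improve the rate \cite{MX}. Training the hidden parameters only moves the barrier. Indeed, a shallow network restricts on each line to a spline of degree $k$ with at most $N$ knots, so on a domain it cannot approximate $e^{x_1}$ faster than $N^{-(k+1)}$; compare \cite{SX}. One can avoid saturation by passing to an analytic activation \cite{LiMX}. For $k\geq2$ one can also use depth, with weights designed to compute products and higher powers \cite{Mh,LTY,HMX}.

For \emph{random} deep networks the evidence points the other way. Their neurons are no smoother than shallow ones. Moreover, wide random networks are described by a kernel \cite{DFS}, and on the sphere the associated Hilbert space does not depend on the depth, up to parity. This was shown by Bietti and Bach \cite{BB} for ReLU and by Holzm\"uller and Sch\"olpple \cite{HS} for more general nonsmooth activations. It suggests that random hidden layers add nothing to \eqref{eq:shallow}.

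We work with the standard Gaussian model. Let $X$ be either a Lipschitz domain in $[-1,1]^d$, in which case $m=d$, or the sphere $\SS^d$, in which case $m=d+1$. Given widths $n_1,\dots,n_L$, put $n_0=m$ and $\Phi_0(x)=(1,x)$ for $x\in\RR^m$, and define
\begin{equation}\label{eq:network}
g_{\ell,j}=w_{\ell,j}\cdot\Phi_{\ell-1},\qquad
\Psi_\ell=n_\ell^{-1/2}\bigl(\sigma_k(g_{\ell,j})\bigr)_{j=1}^{n_\ell},\qquad
\Phi_\ell=(1,\Psi_\ell).
\end{equation}
Here the $w_{\ell,j}\in\RR^{n_{\ell-1}+1}$ are independent standard Gaussian vectors, whose first coordinates are the biases. The linearized network space and the number of neurons are
\[
V_L=\Big\{a_0+\sum_{j=1}^{n_L}a_j\sigma_k(g_{L,j}):a_j\in\RR\Big\},\qquad N=n_1+\dots+n_L.
\]
There are no skip connections, and no hidden parameter depends on the target. We ask two questions.
\begin{enumerate}
\item Can $V_L$ exploit smoothness beyond the shallow limit?
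\item If so, does its approximation rate still determine the smoothness of the target?
\end{enumerate}

Our first result answers the first question for every $k\geq2$. If the widths expand suitably, then for each $f\in\cH^r(X)$, with any prescribed probability less than one,
\begin{equation}\label{eq:intro_rate}
\inf_{f_N\in V_L}\|f-f_N\|_{\cL^2(X)}\lesssim N^{-r/K}\|f\|_{\cH^r(X)},\qquad r\leq r_L.
\end{equation}
The limit $r_L$ is comparable to $k^L$, while $K\leq km$ does not depend on $L$. Hence, on a domain, untrained deep layers outperform optimally trained shallow ones on some smooth targets by any prescribed power of $N$. When $k>m$ we obtain $K=d$, so the optimal rate \eqref{eq:shallow} extends to every $r$, without logarithmic loss. This covers, for example, ReLU$^3$ in planar domains and ReLU$^4$ in three-dimensional ones.

Our second result answers the second question in the optimal regime. On a domain, for $k>d$, $L\geq3$ and compactly supported $f$,
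\[
f\in\cB^s_{2,\infty}\quad\Longleftrightarrow\quad\text{the median error is }O(N^{-s/d}),\qquad 0<s<r_L.
\]
This is a characterization of the kind proved in \cite{LMSX}. It needs no coefficient constraint, and it reaches every $s$ once the depth is large enough. Finally, we show that at a fixed depth no choice of widths gives an order above $2k^L+1$, unless the target is a polynomial.

The direct theorem rests on two properties of a random layer that is much wider than its predecessor. First, it \emph{multiplies}: a fixed fraction of its neurons are active everywhere, and they span all $k$-fold products from the previous layer. That generic powers of linear forms span all forms is classical, and underlies the theory of polynomial networks \cite{KTB}. At a fixed depth, however, this yields only polynomials of bounded degree. Second, the layer \emph{cuts}: the neurons whose kinks pass near a given point combine into a function that equals exactly $0$ on one side and exactly $1$ on the other.

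Random kinks are curved and not parallel. The transition zone of such a step therefore widens away from the given point, and tensor-product splines cannot be formed in the usual way. The main step of the proof is that certain \emph{determinants} of steps still form an exact, localized partition of unity. They involve only $m$ factors, which is what leads to the optimal rate for $k>m$. Multiplying them by Taylor polynomials, as in the partition of unity method \cite{MB}, gives \eqref{eq:intro_rate}.

We do not determine the best exponent for $2\leq k\leq m$, and we prove no direct theorem for equal widths or for $k=1$.

Section~2 contains the main theorem. Section~3 collects the analytic and probabilistic tools, and Section~4 proves the four parts of the theorem in turn.

\section{Main Results}

For $f\in\cL^2(X)$, define the error and its median by
\[
E(f)=\inf_{f_N\in V_L}\|f-f_N\|_{\cL^2(X)},\qquad
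e(f)=\min\{\varepsilon\geq0:\Pr(E(f)\leq\varepsilon)\geq\tfrac12\}.
\]
For $k\geq2$, let $J$ be the least integer with $k^J>m$, and for $L>J$ put
\[
r_L=(k^J-m)k^{L-J}+1,\qquad
K=\begin{cases}d,&k>m,\\ k^J,&k\leq m.\end{cases}
\]
Thus $r_L>k^{L-J}$ and $K\leq km$.

\begin{theorem}\label{thm:main}
In items \ref{item1}--\ref{item3}, let $k\geq2$ and $L>J$, and let $1\leq r\leq r_L$ be an integer.
\begin{enumerate}
\item\label{item1} For every $\eta\in(0,1)$ there are constants $C_0,C\geq1$, depending only on $X,k,L,\eta$, with the following property. Suppose that
\begin{equation}\label{eq:widths}
n_\ell\geq C_0n_{\ell-1}^k\quad(1\leq\ell<L),\qquad
n_L\geq C_0\min\big\{n_{L-1}^k,\,(n_1\cdots n_{L-1})^d\big\},
\end{equation}
and put $\delta=n_{L-J-1}^k/n_{L-J}$. Then for each $f\in\cH^r(X)$, with probability at least $1-\eta$, there is $f_N=a_0+\sum_ja_j\sigma_k(g_{L,j})$ such that
\begin{equation}\label{eq:direct}
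\|f-f_N\|_{\cL^2(X)}\leq C\delta^r\|f\|_{\cH^r(X)},\qquad
\Big(a_0^2+n_L\sum_{j=1}^{n_L}a_j^2\Big)^{\frac12}\leq C\delta^{-m(k+\frac32)}\|f\|_{\cH^r(X)}.
\end{equation}
\item\label{item2} Take $\eta=\frac12$, let $n_{L-J}=n$ run through all large integers, and give every other layer the least width allowed by \eqref{eq:widths}. Then
\[
e(f)\lesssim N^{-r/K}\|f\|_{\cH^r(X)},
\]
and the coefficient bound in \eqref{eq:direct} is $O(N^{2k+3})\|f\|_{\cH^r(X)}$. If $k>m$, then
\[
\sup_{\|f\|_{\cH^r(X)}\leq1}e(f)\simeq N^{-r/d},
\]
and the lower bound holds for every random linear space of dimension at most $N+1$.
\item\label{item3} Let $X$ be a domain, $k>d$, $L\geq3$ and $0<s<r_L$, and take the widths of item~\ref{item2}. If $f\in\cL^2(\RR^d)$ has compact support in $X$, then
\[
f\in\cB^s_{2,\infty}(\RR^d)\quad\Longleftrightarrow\quad e(f)=O(N^{-s/d}).
\]
\item\label{item4} Let $k\geq1$ and $L\geq1$ be arbitrary. Put $q=k^L+1$ if $X$ is a domain and $q=2k^L+1$ if $X=\SS^d$. If $f\in\cL^2(X)$ and $e(f)=o(N^{-q})$ along some sequence of widths with $N\to\infty$, then $f$ is a polynomial of degree at most $k^L$ on $X$.
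\end{enumerate}
\end{theorem}

Item~\ref{item1} allows all widths to tend to infinity. For example, if $L\geq J+2$, $n_1\to\infty$ and $n_\ell=n_{\ell-1}^{k+1}$ for $\ell\geq2$, then $\delta\simeq N^{-1/(k+1)^{J+1}}$, and the order of approximation is again unbounded in $L$. By items \ref{item2} and \ref{item4}, for $k\geq2$ the best order attainable at depth $L$ for a smooth nonpolynomial target is comparable to $k^L$. For $k=1$ it is at most two on a domain and at most three on the sphere.

\section{Preliminaries}

Throughout, $\Omega=[-2,2]^m$, $\Psi_0(x)=x$, and $\gamma$ is the standard Gaussian measure on the relevant Euclidean space. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $|\cdot|_1,|\cdot|_\infty$ for the $\ell^1$ and maximum norms. In this section and in the proof of item~\ref{item1}, no constant depends on the widths.

\subsection{Function spaces and Taylor remainders}

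We denote by $\cH^r$ the usual $\cL^2$ Sobolev space. With $\widehat f$ the unitary Fourier transform, a function $f\in\cL^2(\RR^d)$ belongs to $\cB^s_{2,\infty}(\RR^d)$, $s>0$, exactly when
\begin{equation}\label{eq:besov}
\sup_{R\geq1}R^{2s}\tau(R)<\infty,\qquad\tau(R):=\int_{|\xi|\geq R}|\widehat f(\xi)|^2d\xi.
\end{equation}
For $F\in\cH^r(\RR^m)$ and almost every $y$, let $T_yF$ be the Taylor polynomial of $F$ at $y$ of degree $r-1$.

\begin{lemma}\label{lem:taylor}
Let $c>0$. For each $f\in\cH^r(X)$ there is $F$ with $\|F\|_{\cH^r(\RR^m)}\lesssim\|f\|_{\cH^r(X)}$ such that, for $0<h\leq1$,
\[
\Big\|\,h^{-m}\int_\Omega e^{-c|\cdot-y|/h}\,|f-T_yF|\,dy\,\Big\|_{\cL^2(X)}\lesssim h^r\|f\|_{\cH^r(X)}.
\]
\end{lemma}

\begin{proof}
On a domain, let $F$ be a Sobolev extension of $f$. On the sphere, let $F(y)=\chi(|y|)f(y/|y|)$, where $\chi$ is smooth, supported in $(\frac12,\frac32)$, and $\chi(1)=1$. In both cases
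\begin{equation}\label{eq:shift}
\sup_{|z|\leq1/4}\|\nabla^rF(\cdot+z)\|_{\cL^2(X)}\lesssim\|f\|_{\cH^r(X)}.
\end{equation}
On the sphere this holds because $x\mapsto(x+z)/|x+z|$ is a diffeomorphism of $\SS^d$ with Jacobian bounded below. By density we may assume that $F$ is smooth. Then
\[
|F(x)-T_{x+z}F(x)|\lesssim|z|^r\int_0^1|\nabla^rF(x+tz)|\,dt.
\]
By \eqref{eq:shift} and Minkowski's inequality, the region $|x-y|\leq\frac14$ contributes $O(h^r)\|f\|_{\cH^r(X)}$. The remaining region contributes at most $Ch^{-m}e^{-c/(4h)}(|f(x)|+\|F\|_{\cH^r})$ at the point $x$, which also satisfies the required bound.
\end{proof}\subsection{Random powers of linear forms}

We use the following standard facts.
\begin{itemize}
\item[(F1)] If $P$ is a nonzero polynomial of degree at most $k$, then $\gamma\{|P|\leq\varepsilon\|P\|_{\cL^2(\gamma)}\}\leq Ck\varepsilon^{1/k}$ with an absolute constant $C$ \cite[Theorem~8]{CW}.
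\item[(F2)] Suppose that a class of sets cuts out at most $S$ subsets from any $s$ points. Given $s$ independent identically distributed samples, the empirical and true probabilities differ by at most $\frac14$ on the whole class, except with probability $8Se^{-s/512}$ \cite[Theorem~12.5]{DGL}.
\item[(F3)] Any $n$ polynomials of degree at most $D$ on $\RR^d$ realize at most $C(d,D)n^d$ sign vectors in $\{-,0,+\}^n$ \cite{PR}. By stereographic projection, the same holds on $\SS^d$.
\item[(F4)] If $G=-G$, then $\gamma(G+v)=e^{-|v|^2/2}\int_G\cosh(v\cdot z)\,d\gamma(z)\geq e^{-|v|^2/2}\gamma(G)$.
\end{itemize}
The next lemma is an application of the small-ball method of Koltchinskii and Mendelson \cite{KM}.

\begin{lemma}\label{lem:powers}
Let $\Xi:Y\to\RR^p$ be any map. Let $\mathcal P$ be the span of the products of $k$ coordinates of $\Xi$, as functions on $Y$, and let $D=\dim\mathcal P\geq1$. Let $z_1,\dots,z_n$ be independent with law $\mu$. Suppose that $Z\subset\RR^p$ is a Borel set with $\gamma(Z)\geq\kappa>0$ and that $\mu\geq\rho\gamma$ on $Z$, where $0<\rho\leq1$.

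There are $C,c>0$, depending only on $k$ and $\kappa$, such that if $\rho n\geq CD$, then the following holds with probability at least $1-Ce^{-c\rho n}$. For all $u_1,\dots,u_k\in\RR^p$ there is a representation
\[
\prod_{i=1}^k(u_i\cdot\Xi)=\sum_{j:\,z_j\in Z}\beta_j(z_j\cdot\Xi)^k\quad\text{on }Y,\qquad
|\beta|_1+\sqrt{\rho n}\,|\beta|\leq C\prod_{i=1}^k|u_i|.
\]
\end{lemma}

\begin{proof}
Let $\gamma_Z$ be $\gamma$ conditioned on $Z$. Since $\mu\geq\rho\kappa\gamma_Z$, we may generate the sample by marking each index independently with probability $\rho\kappa$ and drawing the marked vectors from $\gamma_Z$. By Chernoff's inequality, at least $s=\lceil\rho\kappa n/2\rceil$ indices are marked, except with probability $e^{-\rho\kappa n/8}$. Let $I$ consist of the first $s$ of them.

For a linear functional $\Lambda$ on $\mathcal P$, put
\[
P_\Lambda(z)=\Lambda\bigl((z\cdot\Xi)^k\bigr)=\langle\mathsf T_\Lambda,z^{\otimes k}\rangle,\qquad
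\mathsf T_\Lambda=\bigl(\Lambda(\Xi_{i_1}\cdots\Xi_{i_k})\bigr)_{i_1,\dots,i_k}.
\]
The Hermite component of $P_\Lambda$ of degree $k$ has norm $\sqrt{k!}\,|\mathsf T_\Lambda|$, so $\|P_\Lambda\|_{\cL^2(\gamma)}\geq|\mathsf T_\Lambda|$. By (F1), there is $\varepsilon=\varepsilon(k,\kappa)>0$ such that $\gamma_Z\{|P_\Lambda|>\varepsilon\}\geq\frac12$ whenever $|\mathsf T_\Lambda|=1$.

The $P_\Lambda$ form a space of dimension $D$, so the sets $\{P_\Lambda>\varepsilon\}$ have VC dimension at most $D$. By Sauer's lemma, the sets $\{|P_\Lambda|>\varepsilon\}$ cut out at most $(es/D)^{2D}$ subsets from $s\geq D$ points. If $s\geq CD$, then (F2) shows that, except with probability $8e^{-cs}$,
\[
\sum_{j\in I}P_\Lambda(z_j)^2\geq\tfrac14\varepsilon^2s\,|\mathsf T_\Lambda|^2\qquad\text{for every }\Lambda.
\]
On this event, $F=\prod_i(u_i\cdot\Xi)$ satisfies
\[
|\Lambda(F)|\leq|\mathsf T_\Lambda|\prod_i|u_i|\leq Cs^{-1/2}\Big(\prod_i|u_i|\Big)\Big(\sum_{j\in I}P_\Lambda(z_j)^2\Big)^{1/2}.
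\]
Thus $(P_\Lambda(z_j))_{j\in I}\mapsto\Lambda(F)$ is a well-defined functional on a subspace of $\RR^I$. It is represented by a vector $\beta$ with $|\beta|\leq Cs^{-1/2}\prod_i|u_i|$. Since $\Lambda$ is arbitrary, $F=\sum_{j\in I}\beta_j(z_j\cdot\Xi)^k$. Finally, $|\beta|_1\leq\sqrt s\,|\beta|$.
\end{proof}

\subsection{Regularity of the random layers}

Put $\|g\|_{C^1}=\max\{\sup_\Omega|g|,\sup_\Omega|\nabla g|\}$. For ReLU, an estimate of the type in part (b) below is due to Hanin and Rolnick \cite{HR}.

\begin{lemma}\label{lem:regularity}
There is $A_0=A_0(m,k,L)$ such that the following hold for all widths.
\begin{itemize}
\item[(a)] If $k\geq2$, $0\leq\ell<L$, and $v$ is a standard Gaussian vector independent of the network, then $\EE\|v\cdot\Psi_\ell\|_{C^1}\leq A_0$.
\item[(b)] If $k\geq1$ and $\Gamma\subset\Omega$ is a fixed segment or circular arc of length $h$, then the probability that some $g_{\ell,j}$ has a zero on $\Gamma$ is at most $A_0Nh$.
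\end{itemize}
\end{lemma}

\begin{proof}
(a) All functions in \eqref{eq:network} belong to $C^{1,1}(\Omega)$. Put
\[
M_\ell=\sum_{|\alpha|\leq2}|\partial^\alpha\Phi_\ell|,\qquad
m_{\ell,j}=\sum_{|\alpha|\leq2}|\partial^\alpha g_{\ell,j}|.
\]
The chain rule gives $|\partial^\alpha\sigma_k(g_{\ell,j})|\lesssim m_{\ell,j}^k$ almost everywhere for $|\alpha|\leq2$. For $p\geq2$, Jensen's inequality then gives $M_\ell^p\lesssim1+n_\ell^{-1}\sum_jm_{\ell,j}^{kp}$. Conditionally on the earlier layers, $\partial^\alpha g_{\ell,j}(x)$ is a centered Gaussian with variance $|\partial^\alpha\Phi_{\ell-1}(x)|^2$. Therefore
\begin{equation}\label{eq:moments}
\EE\int_\Omega M_\ell^p\leq C(m,k,p)\,\EE\int_\Omega\bigl(1+M_{\ell-1}^{kp}\bigr).
\end{equation}
By induction, all these moments are bounded independently of the widths. The same is then true of $\EE\|v\cdot\Psi_\ell\|^p_{W^{2,p}(\Omega)}$. Take $p>m$ and apply the Sobolev embedding.

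(b) Repeat this argument on $\Gamma$, using only the function and its first derivative $\partial_t$ in arc length. This requires only $k\geq1$, and it gives $\EE\int_\Gamma|\partial_tg_{\ell,j}|\lesssim h$. Write $g_{\ell,j}=b+u$, where the bias $b$ is independent of $u$ and has density at most one. A zero on $\Gamma$ requires $-b\in u(\Gamma)$, and $u(\Gamma)$ is an interval of length at most $\int_\Gamma|\partial_tu|$. The probability of this is $O(h)$. Now sum over the $N$ neurons.
\end{proof}

\section{Proofs of the main theorem}

\subsection{Proof of item \ref{item1}}

Fix $\eta$ and put $A=\max\{1,8LA_0/\eta\}$. Call layer $\ell$ \emph{regular} if the symmetric set
\[
G_\ell=\{v\in\RR^{n_\ell}:\|v\cdot\Psi_\ell\|_{C^1}\leq A\}
\]
satisfies $\gamma(G_\ell)\geq\frac12$. By Lemma~\ref{lem:regularity}(a) and Markov's inequality, a layer fails to be regular with probability at most $2A_0/A$. Hence layers $0,\dots,L-1$ are all regular, except with probability $\eta/4$.

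Let $Y_\ell=\Omega$ for $\ell<L$, and let $Y_L=X$. Define
\[
\|F\|_\ell=\inf\{|u|:F=u\cdot\Phi_\ell\text{ on }Y_\ell\},
\]
with $\inf\emptyset=\infty$. This quantity is subadditive, and $\|1\|_\ell\leq1$. For $\ell=L$ it is the least coefficient norm in the sense of \eqref{eq:direct}.

\paragraph{Step 1: Products.}
We show that if $C_0$ is large, then, except with probability $\eta/2$, all layers below $L$ are regular and
\begin{equation}\label{eq:product}
\|F_1\cdots F_k\|_\ell\leq C\prod_{i=1}^k\|F_i\|_{\ell-1},\qquad1\leq\ell\leq L,
\end{equation}
whenever the norms on the right are finite.

Condition on the layers before $\ell$, and suppose that layer $\ell-1$ is regular. Apply Lemma~\ref{lem:powers} with
\[
Y=Y_\ell,\quad\Xi=\Phi_{\ell-1},\quad z_j=w_{\ell,j},\quad\rho=1,\quad Z=[A,\infty)\times G_{\ell-1}.
\]
The measure $\gamma(Z)$ is bounded below in terms of $A$. If $w_{\ell,j}\in Z$, then $g_{\ell,j}\geq0$ on $\Omega$, so $g_{\ell,j}^k=\sigma_k(g_{\ell,j})$. The lemma thus gives \eqref{eq:product} for this $\ell$, except with probability $Ce^{-cn_\ell}$, provided that $n_\ell\geq C\dim\mathcal P$.

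We always have $\dim\mathcal P\leq(n_{\ell-1}+1)^k$. For $\ell=L$ we also have
\begin{equation}\label{eq:dimension}
\dim\mathcal P\lesssim(n_1\cdots n_{L-1})^d.
\end{equation}
To see this, count sign patterns layer by layer, as in \cite{BMM}. On a subset of $X$ where the signs in the layers before $i$ are fixed, the $g_{i,j}$ are polynomials of degree at most $k^{i-1}$. By (F3), they divide this subset into $O(n_i^d)$ parts. After layer $L-1$ there are $O((n_1\cdots n_{L-1})^d)$ parts. On each of them, every element of $\mathcal P$ is a polynomial of degree at most $k^L$. This proves \eqref{eq:dimension}.

For large $C_0$, condition \eqref{eq:widths} therefore gives $n_\ell\geq C\dim\mathcal P$ and $Ce^{-cn_\ell}\leq\eta/(4L)$ for every $\ell$. This proves the claim.

A monomial of degree at most $k^\ell$ is a product of $k$ monomials of degree at most $k^{\ell-1}$. Hence, whenever \eqref{eq:product} holds up to layer $\ell$,
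\begin{equation}\label{eq:monomials}
\|x^\alpha\|_\ell\leq B,\qquad|\alpha|\leq k^\ell,
\end{equation}
with a constant $B$ independent of the widths.

\paragraph{Step 2: Exact step functions.}
From now on, put $\ell=L-J$ and $n=n_\ell$. Condition on the layers before $\ell$. Assume that layer $\ell-1$ is regular and satisfies \eqref{eq:monomials}. Write $\Psi=\Psi_{\ell-1}$.

Let $y\in\Omega$, $1\leq a\leq m$ and $\rho>0$. A \emph{step of width $\rho$ at $y$ in direction $a$} is a function $S$ on $\Omega$ such that
\begin{align}
&S(x)=\begin{cases}1,&y_a-x_a>\rho+\frac12|x-y|_\infty,\\[2pt] 0,&x_a-y_a>\rho+\frac12|x-y|_\infty,\end{cases}\label{eq:step_values}\\
&|S(x)|\leq C_1\Big(1+\frac{|x-y|_\infty}{\rho}\Big)^k,\qquad\|S\|_\ell\leq C_1\rho^{-k-\frac12}.\label{eq:step_bounds}
\end{align}
We claim that, for a suitable constant $C_1\geq1$ and each fixed $y$, $a$ and $0<\rho\leq1$,
\begin{equation}\label{eq:step_probability}
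\Pr(\text{no such step exists})\leq Ce^{-c\rho/\delta}.
\end{equation}

Write $x_a=b_0+v_0\cdot\Psi(x)$ on $\Omega$, with $|(b_0,v_0)|\leq B$, and put $R=2A\sqrt m$. To a neuron with parameter $w=(b,v)$ associate
\[
z=(t,v),\qquad t=\frac{b+v\cdot\Psi(y)}{\rho}.
\]
Its preactivation is $g=z\cdot\Xi$, where $\Xi(x)=(\rho,\Psi(x)-\Psi(y))$. Let
\[
Z=[0,1]\times(G_{\ell-1}-Rv_0).
\]
By (F4), $\gamma(Z)$ is bounded below in terms of $A$, $B$ and $m$.

Let $\phi\leq1$ be the standard Gaussian density on $\RR$. The law of $z$ is
\[
d\mu=\rho\,\phi\bigl(\rho t-v\cdot\Psi(y)\bigr)\,dt\,d\gamma(v).
\]
On $Z$ we have $|v\cdot\Psi(y)|\leq A+R(2+B)$. Therefore $\mu\geq c\rho\gamma$ on $Z$.

For $z\in Z$, write $v=v'-Rv_0$ with $v'\in G_{\ell-1}$. Then
\[
g(x)=\rho t+R(y_a-x_a)+v'\cdot(\Psi(x)-\Psi(y)),
\]
and the last term has modulus at most $A\sqrt m\,|x-y|_\infty$. Consequently
\begin{equation}\label{eq:cone}
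\Big|\frac{g(x)}{R}-(y_a-x_a)\Big|\leq\rho+\frac12|x-y|_\infty,\qquad x\in\Omega.
\end{equation}

Apply Lemma~\ref{lem:powers} to $\Xi$ with $u_1=\dots=u_k=(1/\rho,0)$. Here $D\leq(n_{\ell-1}+1)^k\leq2^k\delta n$. If $\rho\geq C\delta$, then, except with probability $Ce^{-c\rho n}\leq Ce^{-c\rho/\delta}$, we obtain
\begin{equation}\label{eq:one}
1=\sum_{j:\,z_j\in Z}\beta_jg_{\ell,j}^k\quad\text{on }\Omega,\qquad
|\beta|_1+\sqrt{\rho n}\,|\beta|\lesssim\rho^{-k}.
\end{equation}
Set $S=\sum_{j:\,z_j\in Z}\beta_j\sigma_k(g_{\ell,j})$. By \eqref{eq:cone}, all these preactivations are positive in the first region of \eqref{eq:step_values} and negative in the second. Together with \eqref{eq:one}, this gives \eqref{eq:step_values}.

By \eqref{eq:cone} again, $|g_{\ell,j}(x)|\lesssim\rho+|x-y|_\infty$. The bound on $|\beta|_1$ then gives the first part of \eqref{eq:step_bounds}, and $\|S\|_\ell\leq\sqrt n\,|\beta|$ gives the second. For $\rho<C\delta$, the estimate \eqref{eq:step_probability} is trivial after enlarging its constant.

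\paragraph{Step 3: A partition of unity.}
Let $h=4/\lceil4/\delta\rceil$, so that $\delta/2\leq h\leq\delta\leq1$. Divide $\Omega$ into cubes of side $h$, and take the standard conforming triangulation in which each cube is split into $m!$ simplices of equal volume. For each vertex $y$ and direction $a$, choose a step $S_{y,a}$ and its width $\rho_{y,a}$ as follows.
\begin{itemize}
\item If $y_a=2$, take $S_{y,a}=1$. If $y_a=-2$, take $S_{y,a}=0$. In both cases put $\rho_{y,a}=h$.
\item Otherwise, take a step of the least available width in $\{h,2h,4h,\dots\}\cap(0,1]$. If there is none, take $S_{y,a}=0$ and $\rho_{y,a}=4$.
\end{itemize}
In every case \eqref{eq:step_values} and \eqref{eq:step_bounds} hold. For $\rho=4$, both regions in \eqref{eq:step_values} are empty. If $2h\leq u\leq4$ and $\rho_{y,a}\geq u$, then the largest listed width below $u$ is unavailable, and this width is at least $u/8$. Thus \eqref{eq:step_probability} gives
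\begin{equation}\label{eq:tails}
\Pr(\rho_{y,a}\geq u)\leq Ce^{-cu/h},\qquad u\geq0.
\end{equation}

For a simplex $\Delta$ with positively oriented vertices $y^0,\dots,y^m$, define
\begin{equation}\label{eq:lambda}
\lambda_\Delta(x)=\frac1{m!}\det\Big(S_{y^i,a}(x)-S_{y^0,a}(x)\Big)_{a,i=1}^m.
\end{equation}
We first prove that
\begin{equation}\label{eq:partition}
\sum_\Delta\lambda_\Delta(x)=1,\qquad x\in\Omega.
\end{equation}
The argument is the familiar boundary dependence of the integral of a Jacobian, applied in the variable $y$.

Fix $x$. Let $H:\Omega\to\RR^m$ be the continuous piecewise affine map with $H_a(y)=S_{y,a}(x)$ at the vertices. Then
\[
\lambda_\Delta(x)=\int_\Delta dH_1\wedge\dots\wedge dH_m.
\]
On the two faces $y_a=\pm2$, the function $H_a$ is constant and agrees with $H_a^0(y)=(y_a+2)/4$. Apply Stokes' theorem on each simplex. The interior faces cancel by continuity, so
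\[
\int_\Omega d(H_1-H_1^0)\wedge dH_2\wedge\dots\wedge dH_m
=\int_{\partial\Omega}(H_1-H_1^0)\,dH_2\wedge\dots\wedge dH_m=0.
\]
Indeed, the first factor vanishes on the faces $y_1=\pm2$, and for $a\geq2$ the form $dH_a$ restricts to zero on the faces $y_a=\pm2$. We may therefore replace $H_1$ by $H_1^0$ without changing the total integral. The boundary properties persist, so we may replace the other components in turn. Since $\int_\Omega dH_1^0\wedge\dots\wedge dH_m^0=1$, this proves \eqref{eq:partition}.

Next we prove localization. Let $\rho_\Delta\geq h$ be the largest width at the vertices of $\Delta$, and put $t=|x-y^0|_\infty$. Suppose that $t>5\rho_\Delta$, and choose $a$ with $|x_a-y^0_a|=t$. The numbers $x_a-y_a^i$ all have the same sign, and
\[
|x_a-y^i_a|\geq t-h>\rho_\Delta+\tfrac12(t+h)\geq\rho_\Delta+\tfrac12|x-y^i|_\infty.
\]
By \eqref{eq:step_values}, the values $S_{y^i,a}(x)$ are all equal, so row $a$ in \eqref{eq:lambda} vanishes. Combining this with \eqref{eq:step_bounds}, we get
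\[
|\lambda_\Delta(x)|\leq\overline\lambda_\Delta(x):=C(1+t/h)^{km}\,\mathbf 1_{\{\rho_\Delta\geq t/5\}}.
\]
By \eqref{eq:tails}, with a smaller constant $c$,
\begin{equation}\label{eq:localization}
\bigl(\EE\,\overline\lambda_\Delta(x)^2\bigr)^{1/2}\leq Ce^{-c|x-y|/h},\qquad x\in\Omega,\quad y\in\Delta.
\end{equation}
No independence between different steps is needed here.

\paragraph{Step 4: The approximant.}
Let $F$ be given by Lemma~\ref{lem:taylor}, and set
\[
P_\Delta=\frac1{|\Delta|}\int_\Delta T_yF\,dy,\qquad f_N=\sum_\Delta\lambda_\Delta P_\Delta.
\]
By \eqref{eq:partition}, $|f-f_N|\leq W:=\sum_\Delta\overline\lambda_\Delta|f-P_\Delta|$ on $X$. Minkowski's inequality and \eqref{eq:localization} give
\[
\bigl(\EE\,W(x)^2\bigr)^{1/2}\lesssim h^{-m}\int_\Omega e^{-c|x-y|/h}\,|f(x)-T_yF(x)|\,dy.
\]
Lemma~\ref{lem:taylor} yields $\EE\|W\|_{\cL^2(X)}^2\lesssim h^{2r}\|f\|^2_{\cH^r(X)}$. By Markov's inequality, the first estimate in \eqref{eq:direct} holds except with conditional probability $\eta/2$. Hence this estimate and the conclusion of Step~1 hold together with probability at least $1-\eta$.

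It remains to represent $f_N$ in the last layer. Since $r-1\leq(k^J-m)k^\ell$, every monomial of $P_\Delta$ is a product of $k^J-m$ monomials of degree at most $k^\ell$. Expanding the determinant therefore writes $\lambda_\Delta P_\Delta$ as a linear combination of products of $k^J$ functions from layer $\ell$. In each product, $m$ factors have norm $O(h^{-k-1/2})$ by \eqref{eq:step_bounds}, and the others have norm at most $B$ by \eqref{eq:monomials}.

The coefficients of $P_\Delta$ are $O(h^{-m})\|F\|_{W^{r-1,1}(\Delta)}$. Applying \eqref{eq:product} in the last $J$ layers, we conclude that
\[
\|f_N\|_L\lesssim h^{-m(k+\frac12)}h^{-m}\sum_\Delta\|F\|_{W^{r-1,1}(\Delta)}\lesssim\delta^{-m(k+\frac32)}\|f\|_{\cH^r(X)}.
\]
Thus $f_N$ agrees on $X$ with a network satisfying \eqref{eq:direct}.

\subsection{Proof of item \ref{item2}}

The widths before layer $L-J$ are fixed, so $\delta\simeq1/n$. The later widths satisfy $n_{L-J+i}\lesssim n^{k^i}$, and hence $N\lesssim n^{k^J}$. If $k>m$, then $J=1$, and \eqref{eq:widths} gives $N\simeq n_L\simeq n^d$. In both cases $\delta\lesssim N^{-1/K}$, and item~\ref{item1} gives the error bound.

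Both terms of the minimum in \eqref{eq:widths} are at least $n^d$. Hence $\delta^{-m}\lesssim N^{m/d}\leq N^2$, which gives the coefficient bound.

For the lower bound, put $M=8(N+1)$. Choose orthonormal bump functions $\psi_1,\dots,\psi_M$ on $X$ with disjoint supports and $\|\psi_i\|_{\cH^r}\lesssim N^{r/d}$. If $P$ is the orthogonal projection onto a random space of dimension at most $N+1$, then $\sum_i\|P\psi_i\|^2\leq N+1$. Some $i$ therefore satisfies $\EE\|P\psi_i\|^2\leq\frac18$. By Markov's inequality, $\|\psi_i-P\psi_i\|^2>\frac12$ with probability at least $\frac34$. Normalizing $\psi_i$ in $\cH^r(X)$ completes the proof.

\subsection{Proof of item \ref{item3}}

\paragraph{Direct implication.}
Let $f\in\cB^s_{2,\infty}(\RR^d)$, and let $f_\delta$ be its Fourier truncation to $|\xi|\leq1/\delta$. Since $s<r_L$, dyadic summation in \eqref{eq:besov} gives
\[
\|f-f_\delta\|_{\cL^2}\lesssim\delta^s,\qquad\|f_\delta\|_{\cH^{r_L}}\lesssim\delta^{s-r_L}.
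\]
Item~\ref{item1}, applied to $f_\delta$, yields $e(f)\lesssim\delta^s\simeq N^{-s/d}$.

\paragraph{Inverse implication.}
Since $J=1$ and $L\geq3$, the width $n_1$ is fixed. We use this to show that one realization of $V_L$ approximates many affine copies of $f$, and then we count dimensions. Dimension counts over families of targets are a known way to bound linear methods from below; see \cite{Barron,HSSV}.

Let $Q$ be uniform in the Frobenius ball of radius $\varepsilon_0\leq\frac12$ about the $d\times d$ identity matrix. Independently, let $t$ be uniform in $\{|t|\leq\varepsilon_0\}$, and put $\varphi(x)=Q^{-\top}(x+t)$. Precomposing the network with $\varphi^{-1}$ applies a linear map to each of the $n_1$ first-layer parameter vectors and leaves all other parameters unchanged. This map tends to the identity as $\varepsilon_0\to0$.

Choose an open set $X'$ with $\operatorname{supp}f\subset X'\Subset X$. We may fix $\varepsilon_0$, independently of $N$, so that for every admissible $\varphi$:
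\begin{itemize}
\item $\varphi(X')\subset X$ and $\operatorname{supp}(f\circ\varphi)\subset X'$;
\item the original and transformed parameters have laws within total variation distance $\frac14$.
\end{itemize}
For each $\varphi$, with probability at least $\frac14$, some $v\in V_L$ then satisfies $\|f-v\circ\varphi^{-1}\|_{\cL^2(X)}\leq e(f)$. A change of variables gives
\begin{equation}\label{eq:copies}
\|f\circ\varphi-\mathbf 1_{X'}v\|_{\cL^2(\RR^d)}\leq Ce(f).
\end{equation}
By Fubini's theorem, there are a realization of $V_L$ and a set $\mathcal G$ of maps $\varphi$, of probability at least $\frac14$, such that \eqref{eq:copies} has a solution $v\in V_L$ for every $\varphi\in\mathcal G$.

Let $\Pi$ be the Fourier projection onto $|\xi|\geq R$, and let $\{\psi_i\}$ be an orthonormal basis of $\Pi(\mathbf 1_{X'}V_L)$. This basis has at most $N+1$ elements. We have
\[
\widehat{f\circ\varphi}(\xi)=e^{it\cdot\xi}|\det Q|\,\widehat f(Q\xi),\qquad\tfrac12|\xi|\leq|Q\xi|\leq2|\xi|.
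\]
Therefore, with $\tau$ as in \eqref{eq:besov},
\begin{equation}\label{eq:projection}
c\,\tau(2R)\leq\|\Pi(f\circ\varphi)\|^2\leq Ce(f)^2+\sum_i|\langle f\circ\varphi,\psi_i\rangle|^2,\qquad\varphi\in\mathcal G.
\end{equation}

For fixed $\xi\neq0$, the vector $(Q-I)\xi/|\xi|$ has the law of the first column of $Q-I$, which has a bounded density. Thus $Q\xi$ has density at most $C|\xi|^{-d}$. Extending the integral in $t$ to $\RR^d$ and applying Plancherel's theorem, we obtain
\[
\EE_{Q,t}|\langle f\circ\varphi,\psi_i\rangle|^2
\lesssim\int_{|\xi|\geq R}\EE_Q|\widehat f(Q\xi)|^2\,|\widehat\psi_i(\xi)|^2d\xi
\lesssim R^{-d}\tau(R/2).
\]
Averaging \eqref{eq:projection} over $\mathcal G$ now gives
\begin{equation}\label{eq:recursion}
\tau(2R)\leq C_2e(f)^2+C_2NR^{-d}\tau(R/2),
\end{equation}
where $C_2$ is independent of $N$ and $R$.

Suppose that $e(f)\lesssim N^{-s/d}$, and fix $\theta>0$ with $C_2\theta\,4^{2s}\leq\frac12$. Since $N\simeq n^d$, for every large $R$ there is a network in our sequence with $c\theta R^d\leq N\leq\theta R^d$. By \eqref{eq:recursion}, the function $u(R)=R^{2s}\tau(R)$ satisfies
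\[
u(2R)\leq C+\tfrac12u(R/2)
\]
for all large $R$. It is bounded on bounded intervals, so iteration shows that it is bounded. By \eqref{eq:besov}, $f\in\cB^s_{2,\infty}(\RR^d)$.

\subsection{Proof of item \ref{item4}}

We use a probabilistic form of the mixing argument for spline saturation; see \cite{DL}. Let $v$ be the best approximation to $f$ from $V_L$. Let $\mathcal E$ be the event $E(f)\leq e(f)$, so that $\Pr(\mathcal E)\geq\frac12$, and put $h=(4A_0qN)^{-1}$.

Fix a segment or circular arc in $X$ of length at most $qh$. By Lemma~\ref{lem:regularity}(b), with probability at least $\frac14$ the event $\mathcal E$ occurs and no preactivation vanishes on this curve. In that case $v$ agrees along the curve with a polynomial in $x$ of degree at most $k^L$.

\paragraph{Case 1: $X$ is a domain.}
Fix a unit vector $\omega$ and an open set $X'\Subset X$. Let $D_h$ be the $q$th forward difference with step $h\omega$. For large $N$ and almost every $x\in X'$, we have $D_hv(x)=0$ on a subset of $\mathcal E$ of probability at least $\frac14$. Hence
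\[
\tfrac14|D_hf(x)|^2\leq\EE\bigl[\mathbf 1_{\mathcal E}|D_h(f-v)(x)|^2\bigr].
\]
Integration gives
\begin{equation}\label{eq:difference}
\|D_hf\|_{\cL^2(X')}\leq2^{q+1}e(f)=o(h^q).
\end{equation}
Dividing by $h^q$ shows that $(\omega\cdot\nabla)^qf=0$ on $X'$ in the sense of distributions. Since $\omega$ and $X'$ are arbitrary and $X$ is connected, $f$ is a polynomial of degree at most $q-1=k^L$.

\paragraph{Case 2: $X=\SS^d$.}
Let $U_h$ be composition with the rotation through the angle $h$ in a fixed two-dimensional plane, and put
\[
D_h=\prod_{|j|\leq k^L}(U_h-e^{ijh}).
\]
This operator has $q$ factors. Along each orbit, it annihilates the trigonometric polynomials of degree at most $k^L$. The preceding argument therefore gives \eqref{eq:difference} with $X'=\SS^d$.

On the component of $f$ with angular frequency $\nu$, the operator $D_h$ multiplies by $\prod_j(e^{i\nu h}-e^{ijh})$. For fixed $|\nu|>k^L$, this factor has modulus comparable to $h^q$ as $h\to0$. Hence all such components vanish, for every choice of plane.

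The functions with this property form a closed subspace that is invariant under the orthogonal group. It is therefore a sum of spaces of spherical harmonics. For $\nu>k^L$ it does not contain $\operatorname{Re}(x_1+ix_2)^\nu$, so it contains no nonzero harmonic of degree $\nu$. Thus $f$ is a spherical polynomial of degree at most $k^L$. \qed

\begin{thebibliography}{99}
\bibitem{Bach} F.~Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{J. Mach. Learn. Res.}, 18, 2017.
\bibitem{Barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.
\bibitem{BMM} P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.}, 10:2159--2173, 1998.
\bibitem{BB} A.~Bietti and F.~Bach. Deep equals shallow for ReLU networks in kernel regimes. In \emph{ICLR}, 2021.
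\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$. \emph{Math. Res. Lett.}, 8:233--248, 2001.
\bibitem{DFS} A.~Daniely, R.~Frostig, and Y.~Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. In \emph{NeurIPS}, 2016.
\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{DGL} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{HR} B.~Hanin and D.~Rolnick. Complexity of linear regions in deep networks. In \emph{ICML}, 2019.
\bibitem{HMX} J.~He, T.~Mao, and J.~Xu. Expressivity and approximation properties of deep neural networks with ReLU$^k$ activation. arXiv:2312.16483, 2023.
\bibitem{HS} D.~Holzm\"uller and M.~Sch\"olpple. Beyond ReLU: how activations affect neural kernels and random wide networks. Preprint, 2025.
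\bibitem{HSSV} D.~Hsu, C.~Sanford, R.~Servedio, and E.-V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. In \emph{COLT}, 2021.
\bibitem{KTB} J.~Kileel, M.~Trager, and J.~Bruna. On the expressive power of deep polynomial neural networks. In \emph{NeurIPS}, 2019.
\bibitem{KM} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015:12991--13008, 2015.
\bibitem{LTY} B.~Li, S.~Tang, and H.~Yu. Better approximations of high dimensional smooth functions by deep neural networks with rectified power units. \emph{Commun. Comput. Phys.}, 27:379--411, 2020.
\bibitem{LiMX} J.~Li, T.~Mao, and J.~Xu. Sharp approximation on the sphere by linearized shallow networks with analytic activations. arXiv:2609.26276, 2026.
\bibitem{LMX} X.~Liu, T.~Mao, and J.~Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351, 2025.
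\bibitem{LMSX} Y.~Liu, T.~Mao, J.~Siegel, and J.~Xu. Parameter bounds and inverse approximation for linearized ReLU$^k$ networks on the sphere. arXiv:2611.00656, 2026.
\bibitem{LMXdomain} Y.~Liu, T.~Mao, and J.~Xu. Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains. arXiv:2611.13952, 2026.
\bibitem{MX} T.~Mao and J.~Xu. Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere. arXiv:2510.04060, 2025.
\bibitem{MB} J.~M. Melenk and I.~Babu\v{s}ka. The partition of unity finite element method: basic theory and applications. \emph{Comput. Methods Appl. Mech. Engrg.}, 139:289--314, 1996.
\bibitem{Mh} H.~N. Mhaskar. Approximation properties of a multilayered feedforward artificial neural network. \emph{Adv. Comput. Math.}, 1:61--80, 1993.
\bibitem{PR} R.~Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris S\'er. I}, 316:573--577, 1993.
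\bibitem{RR} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NeurIPS}, 2007.
\bibitem{SX} J.~W. Siegel and J.~Xu. High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions. \emph{Appl. Comput. Harmon. Anal.}, 58:1--26, 2022.
\end{thebibliography}

\end{document}
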